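# Sharp Dependence on Dimension and Condition Number for the Gradient Method with Diagonal Space Dilation on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tovbis, Krutikov and Kazakovtsev proposed a gradient method whose diagonal metric matrix is corrected along gradient differences, with a parameter $0<\beta<1$. For strongly convex functions of $n$ variables with a Lipschitz gradient, and with exact line search, they obtained a convergence exponent of order $1/(n\kappa^2)$, where $\kappa$ is the Euclidean condition number. Under the same assumptions, we prove that the relative error after $k$ iterations is at most $\exp\{-4(1-\beta)(k-k_1)/(n\kappa)\}$. Here $\kappa$ may be measured after any diagonal rescaling, and $k_1$ is an explicit delay determined by that rescaling and the initial matrix. For all $n\ge3$, $\kappa\ge4$ and $\beta$, we construct a quadratic function showing that the order $1/(n\kappa)$ cannot be improved. In this range, the worst asymptotic exponent on twice continuously differentiable functions is $\frac{8}{n\kappa}(1+O(\beta+\kappa^{-1/2}))$. We also obtain the order $1/(n\kappa)$ under the Wolfe line search, with a constant that deteriorates only polylogarithmically in $1/(1-\beta)$.

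**Keywords:** gradient method; diagonal metric; space dilation; convergence rate; lower bound; inexact line search

## 1. Introduction

Large minimization problems in data fitting, control and engineering often contain variables of very different scales. A diagonal metric can compensate for this using only linear storage.

We consider the minimization of a strongly convex function $f(x)$, $x\in R^n$, with a Lipschitz gradient. We write $\Delta_k=f(x_k)-f^*$ for the error after $k$ iterations.

Shor's r-algorithm [1] dilates the space along differences of successive gradients. Its behavior on smooth functions was studied in Ref. [2]. In Ref. [3], Tovbis, Krutikov and Kazakovtsev kept only the diagonal of this transformation. Their main result ([3], Theorem 3) states that, with exact line search,

$$\Delta_k\le\Delta_0\exp\Big\{-\frac{1-\beta}{n\kappa^2}\Big[\frac{\ln(1+\beta)}{\beta}\,k-\frac n\beta\ln\frac{M_0}{m_0}\Big]\Big\}.\tag{1}$$

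Here $\kappa$ is the Euclidean condition number of $f$, and $M_0/m_0$ is that of the initial matrix. We know of no better estimate for this method, and of no lower bound. Inexact line search was left open in [3].

Other rules for choosing a diagonal metric have been compared with the best condition number $\kappa_*$ attainable by diagonal scaling. In Ref. [4], a cutting-plane search gives the factor $1-1/(\sqrt{2n}\,\kappa_*)$ per accepted step. In Ref. [5], online learning gives the asymptotic complexity $O(\kappa_*\ln(1/\varepsilon))$. The accuracy of diagonal secant updates is studied in Ref. [6]. None of these analyses covers the method of [3].

Comparing the trace of a metric matrix with its determinant is a classical technique [7,8], also used in [3]. For the BFGS method it gives explicit bounds linear in the condition number [9,10]. From that line of work we borrow the idea of controlling gradient differences by convexity and smoothness together. Our slow trajectories are modeled on the zigzag of steepest descent analyzed by Akaike [11].

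The contribution of this paper is to determine the worst-case rate of the method of [3] on the above class.

1. With exact line search, $\kappa^2$ in (1) can be replaced by $\kappa/4$, and $\kappa$ can be measured in any diagonal metric (Theorem 3).
2. For $n\ge3$, $\kappa\ge4$ and each fixed $\beta$, the resulting order $1/(n\kappa)$ is attained on a quadratic function (Theorem 7).
3. On twice continuously differentiable functions and for $n\ge3$, the sharp asymptotic constant tends to $8$ as $\beta\to0$ and $\kappa\to\infty$ (Theorem 4 and Corollary 1).
4. The order $1/(n\kappa)$ persists under the Wolfe conditions. There the factor $1-\beta$ can be replaced by an inverse squared logarithm (Theorem 5).

We do not improve on the guarantees of the different methods in [4,5]. Our lower bound shows that the method of [3] cannot match their dependence on $n$.

Section 2 recalls the algorithm, and Section 3 estimates its convergence rate. Section 4 treats inexact line search. Section 5 treats the safeguarded and conjugate gradient versions. Section 6 constructs the worst-case functions, and Section 7 concludes.

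## 2. Gradient Method with Diagonal Space Dilation

Let $g(x)=\nabla f(x)$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $y_k=g_k-g_{k+1}$. We denote the scalar product by $(\cdot,\cdot)$, the trace by $\operatorname{Sp}$, and the coordinate vectors by $e_i$. The entries of a diagonal matrix $H_k$ are $H_{k,i}$.

Given $x_0$, a diagonal matrix $H_0>0$ and $\beta\in(0,1)$, the method of [3] is

$$x_{k+1}=x_k-\gamma_ks_k,\qquad s_k=H_kg_k,\tag{2}$$

$$\gamma_k=\operatorname*{argmin}_\gamma f(x_k-\gamma s_k),\tag{3}$$

$$H_{k+1,i}=H_{k,i}(1-\beta z_{k,i}),\qquad z_{k,i}=\frac{H_{k,i}\,y_{k,i}^2}{(y_k,H_ky_k)}.\tag{4}$$

The weights $z_{k,i}$ are nonnegative and sum to one. We put $A_k=H_k^{-1}$ and $\alpha=(1-\beta)^{-1/2}$, so that

$$A_k\le A_{k+1}\le\alpha^2A_k .$$

If a gradient vanishes, the method stops and all later errors are zero. In the upper bounds we may therefore assume that the gradients are nonzero. Then $(y_k,s_k)>0$, so (4) is well defined.

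The method is invariant under diagonal changes of variables. Let $\hat x=D^{1/2}x$ with $D>0$ diagonal, and put $\hat H=DH$. Then $\hat g=D^{-1/2}g$ and $\hat s=D^{1/2}s$, while the steps $\gamma_k$ and the weights $z_{k,i}$ are unchanged. Multiplying $H_k$ by a positive number also leaves the iterates unchanged.

## 3. On the Convergence Rate with Exact Line Search

We first measure the growth of the inverse matrices. For $p=1,2$, define

$$\Psi_p(A)=\frac1p\ln\frac{\operatorname{Sp}A^p}{n}-\frac1n\ln\det A,\qquad r_{p,k}=\frac{\sum_iA_{k,i}^pz_{k,i}}{\operatorname{Sp}A_k^p}=\frac{(y_k,A_k^{p-1}y_k)}{(y_k,H_ky_k)\operatorname{Sp}A_k^p}.$$

We have $0\le r_{p,k}\le1$, and $\Psi_p\ge0$ by the inequality of arithmetic and geometric means. Put

$$c_1=1-\beta,\qquad c_2=\frac{2(1-\beta)^2}{2-\beta}.$$

The following statement refines Theorem 1 of [3].

**Theorem 1.** *Let the matrices be generated by (4) from arbitrary nonzero vectors $y_k$. Then, for $p=1,2$,*

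$$\operatorname{Sp}A_{k+1}^p\le\Big(1+\frac{p\beta}{c_p}r_{p,k}\Big)\operatorname{Sp}A_k^p,\qquad\det A_{k+1}\ge e^\beta\det A_k,\tag{5}$$

$$\sum_{j<k}r_{p,j}\ge\frac{c_p}{n}\Big(k-\frac n\beta\Psi_p(A_0)\Big).\tag{6}$$

**Proof of Theorem 1.** By convexity in $z\in[0,1]$,

$$(1-\beta z)^{-p}\le1+z\big((1-\beta)^{-p}-1\big)=1+\frac{p\beta}{c_p}z .$$

Taking $z=z_{k,i}$, multiplying by $A_{k,i}^p$ and summing gives the first inequality in (5). The second follows from $(1-\beta z)^{-1}\ge e^{\beta z}$ and $\sum_iz_{k,i}=1$. Hence

$$\Psi_p(A_{j+1})-\Psi_p(A_j)\le\frac{\beta}{c_p}r_{p,j}-\frac\beta n .$$

Summing over $j<k$ and using $\Psi_p(A_k)\ge0$ proves (6). □

We now state the assumption on the function.

**Condition 1.** *For a diagonal matrix $D>0$, the function $x\mapsto f(D^{-1/2}x)$ is strongly convex with constant $\rho>0$, and its gradient is Lipschitz with constant $L$. We put $\kappa=L/\rho$.*

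The assumption of [3] is the case $D=I$. The algorithm does not use $D$, so estimates under Condition 1 hold for all choices of $D$ simultaneously. Define the delays

$$k_p=\frac n\beta\Psi_p(D^{-1}A_0),\qquad p=1,2 .$$

They vanish when $A_0$ is proportional to $D$. By invariance, we take $D=I$ in all proofs of upper bounds. We then have the standard inequalities ([12], Section 2.1)

$$\|g(x')-g(x)\|^2\le2L\,[f(x')-f(x)-(g(x),x'-x)],\tag{7}$$

$$\frac\rho2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|g(x)\|^2}{2\rho},\tag{8}$$

where $x^*$ is the minimum point. The next theorem shows that the trace can grow only when the error decreases.

**Theorem 2.** *Let $f$ satisfy Condition 1 with $D=I$, and let $x^+\ne x^*$ minimize $f$ on a line through $x$. Denote the gradients at these points by $g,g^+$ and the errors by $\Delta,\Delta^+$. If $(g,Hg^+)=0$ for a matrix $H=A^{-1}>0$, then $y=g-g^+$ satisfies*

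$$\frac{\|y\|^2}{(y,Hy)\operatorname{Sp}A}\le\frac\kappa4\ln\frac{\Delta}{\Delta^+}.\tag{9}$$

**Proof of Theorem 2.** Since $(g^+,x-x^+)=0$, inequality (7) gives

$$\|y\|^2\le2L(\Delta-\Delta^+).\tag{10}$$

Let $U=(g,Hg)$ and $U^+=(g^+,Hg^+)$, so that $(y,Hy)=U+U^+$. The vectors $H^{1/2}g/\sqrt U$ and $H^{1/2}g^+/\sqrt{U^+}$ are orthonormal. Computing the trace in an orthonormal basis containing them gives

$$\operatorname{Sp}A\ge\frac{\|g\|^2}{U}+\frac{\|g^+\|^2}{U^+}.$$

By the Cauchy–Schwarz inequality and (8),

$$(y,Hy)\operatorname{Sp}A\ge(\|g\|+\|g^+\|)^2\ge2\rho\big(\sqrt\Delta+\sqrt{\Delta^+}\big)^2 .$$

The left side of (9) is therefore at most

$$\kappa\,\frac{\sqrt\Delta-\sqrt{\Delta^+}}{\sqrt\Delta+\sqrt{\Delta^+}}=\kappa\tanh\Big(\frac14\ln\frac\Delta{\Delta^+}\Big)\le\frac\kappa4\ln\frac\Delta{\Delta^+}.\qquad\square$$

**Theorem 3.** *Let $f$ satisfy Condition 1. For every $x_0$, every diagonal $H_0>0$ and every $k\ge0$, method (2)–(4) satisfies*

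$$\Delta_k\le\Delta_0\exp\Big\{-\frac{4(1-\beta)}{n\kappa}\,(k-k_1)\Big\}.\tag{11}$$

**Proof of Theorem 3.** Exact line search gives $(g_j,H_jg_{j+1})=0$. By Theorem 2, $\ln(\Delta_j/\Delta_{j+1})\ge4r_{1,j}/\kappa$. Sum over $j<k$ and apply (6). □

Thus relative accuracy $\varepsilon$ is reached once

$$k\ge k_1+\frac{n\kappa}{4(1-\beta)}\ln\frac1\varepsilon .$$

For $D=I$ we have $k_1\le(n/\beta)\ln(M_0/m_0)$. Whenever (1) is nontrivial, the exponent in (11) is therefore at least $4\kappa$ times as large.

The choice of $D$ can give much more. Consider the test function $\frac12\sum_ia_ix_i^2$ of [3], where $1\le a_i\le a_{\max}$, and let $H_0=I$. Estimate (1) contains $a_{\max}^2$. With $D=\operatorname{diag}(a_i)$, estimate (11) has $\kappa=1$ and $k_1\le(n/\beta)\ln a_{\max}$.

To reach the sharp constant, we use $\operatorname{Sp}A^2$ and a second orthogonality relation. Define the asymptotic exponent of a trajectory by

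$$\mathcal R=\liminf_{k\to\infty}\frac1k\ln\frac{\Delta_0}{\Delta_k},$$

with $\mathcal R=\infty$ if the method terminates.

**Theorem 4.** *Let $f$ satisfy Condition 1, and consider method (2)–(4). If $f$ is quadratic, then*

$$\Delta_k\le\Delta_0\,(1+8/\kappa)^{-c_2(k-k_2)/n}.\tag{12}$$

*If $f$ is twice continuously differentiable near $x^*$, then*

$$\mathcal R\ge\frac{c_2}{n}\ln\Big(1+\frac8\kappa\Big).\tag{13}$$

**Proof of Theorem 4.** Consider one iteration, in the notation of Theorem 2. Put $d=x^+-x^*$, $v=y/\|y\|$ and $w=d/\|d\|$.

First let $f$ be quadratic with Hessian $G$. Then

$$(y,d)=(x-x^+,Gd)=(x-x^+,g^+)=0 .$$

Thus $v$ and $w$ are orthonormal, which implies

$$2(v,Av)(w,Aw)\le(v,Av)^2+(w,Aw)^2\le\operatorname{Sp}A^2 .\tag{14}$$

We also have $(g+g^+,d)=2(g^+,d)+(y,d)=4\Delta^+$ and $(g+g^+,H(g+g^+))=(y,Hy)$. The Cauchy–Schwarz inequality and (8) give

$$(y,Hy)(w,Aw)\ge\frac{16(\Delta^+)^2}{\|d\|^2}\ge8\rho\Delta^+ .\tag{15}$$

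Combining (10), (14) and (15), we obtain

$$r_2=\frac{\|y\|^2(v,Av)}{(y,Hy)\operatorname{Sp}A^2}\le\frac\kappa8\Big(\frac\Delta{\Delta^+}-1\Big).$$

Since $r_2\le1$, concavity of the logarithm yields

$$\ln\frac\Delta{\Delta^+}\ge\ln\Big(1+\frac{8r_2}\kappa\Big)\ge r_2\ln\Big(1+\frac8\kappa\Big).\tag{16}$$

Summation and (6) prove (12).

Now let $f$ be twice continuously differentiable near $x^*$, and let $G=\nabla^2f(x^*)$. The iterates converge to $x^*$ by Theorem 3. Hence, as $k\to\infty$,

$$y=G(x-x^+)+o(\|x-x^+\|),\qquad g^+=Gd+o(\|d\|).$$

From $(x-x^+,g^+)=0$ and $\|x-x^+\|\le\|y\|/\rho$, we get $(v,w)=o(1)$. So $w$ is within $o(1)$ of a unit vector orthogonal to $v$. Since $\|A\|^2\le\operatorname{Sp}A^2$, inequality (14) holds with a factor $1+o(1)$, uniformly in $A$.

If $\Delta>(1+8/\kappa)\Delta^+$, then $\ln(\Delta/\Delta^+)\ge r_2\ln(1+8/\kappa)$ holds trivially. On the remaining iterations, (8) and (10) give $\|y\|\|d\|=O(\Delta^+)$. Therefore $(g+g^+,d)=(4+o(1))\Delta^+$, and (15) holds with a factor $1-o(1)$. In both cases,

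$$\ln(\Delta/\Delta^+)\ge(1-o(1))\,r_2\ln(1+8/\kappa).$$

Together with (6), this proves (13). □

## 4. The Method with Inexact Line Search

We replace (3) by any step $\gamma_k>0$ satisfying the Wolfe conditions [13]

$$f_k-f_{k+1}\ge a\gamma_k(g_k,s_k),\qquad(g_{k+1},s_k)\le b\,(g_k,s_k),\tag{17}$$

where $0<a<1$ and $0\le b<1$. Such steps exist when $a<b$. The conditions are invariant under changes of scale. Put

$$\nu=(1-b)^2,\qquad\Lambda=1+\ln\frac1{1-\beta}.$$

**Theorem 5.** *Let $f$ satisfy Condition 1. Every trajectory of (2), (4), (17) satisfies both estimates*

$$\Delta_k\le\Delta_0\exp\Big\{-\frac{a\nu(1-\beta)}{n\kappa}(k-k_1)\Big\},\tag{18}$$

$$\Delta_k\le\Delta_0\exp\Big\{-\frac{a\nu}{672\,\Lambda^2n\kappa}(k-k_1-2n\Lambda)\Big\}.\tag{19}$$

**Proof of Theorem 5.** Write $U_t=(g_t,H_tg_t)$ and $S_t=\operatorname{Sp}A_t$. The second condition in (17) gives $(y_t,H_tg_t)\ge(1-b)U_t$. Using the Cauchy–Schwarz inequality, and then (7) with $f_{t+1}\le f_t$, we get

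$$(y_t,H_ty_t)\ge\nu U_t,\qquad\|y_t\|^2\le2L\gamma_tU_t\le\frac{2L}{a}(f_t-f_{t+1}).\tag{20}$$

Since $U_tS_t\ge\|g_t\|^2\ge2\rho\Delta_t$, it follows that

$$r_{1,t}\le\frac{\kappa}{a\nu}\Big(1-\frac{\Delta_{t+1}}{\Delta_t}\Big)\le\frac\kappa{a\nu}\ln\frac{\Delta_t}{\Delta_{t+1}}.$$

With (6), this proves (18).

To prove (19), put $J=2+\lceil\log_2\alpha\rceil$ and $\theta=a\nu/(32J+128)$. We will show that, for $k'\ge k$,

$$f_k-f_{k'}\le\theta\Delta_k/\kappa\quad\Longrightarrow\quad S_{k'}\le\alpha^4S_k .\tag{21}$$

*Step 1: reduction to a bound on $U_t$.* Assume the left side of (21). Put $\Gamma=\rho\Delta_k$ and $E=2L\sum_{t=k}^{k'-1}\gamma_tU_t$. By (8), $\|g_t\|^2\ge\Gamma$ for $k\le t\le k'$. By (20) and (5),

$$\sum_{t=k}^{k'-1}\|y_t\|^2\le E\le\frac{\nu\Gamma}{16J+64},\qquad S_{t+1}\le S_t+(\alpha^2-1)\frac{\|y_t\|^2}{\nu U_t}.\tag{22}$$

It suffices to prove

$$U_t\ge\frac{\Gamma}{16\alpha^2S_k},\qquad k\le t\le k',\tag{23}$$

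because (22) then gives $S_{k'}\le(1+(\alpha^2-1)\alpha^2)S_k\le\alpha^4S_k$.

*Step 2: variation of the gradient.* Let $t_0$ be the first index in $[k,k']$ with $U_{t_0}\le\Gamma/S_k$. Inequality (23) holds before $t_0$, and everywhere if there is no such index. By (22), $S_{t_0}\le\alpha^2S_k$.

As long as possible, let $t_{j+1}$ be the first index in $(t_j,k']$ with $U_{t_{j+1}}<U_{t_j}/4$. Fix $t\in[t_0,k']$, with $t\le t_J$ if $t_J$ exists. The indices $t_j<t$ divide $[t_0,t]$ into $m\le J$ segments. Denote the gradients at their endpoints by $g^0=g_{t_0},g^1,\dots,g^m=g_t$.

The matrices $H_\tau$ decrease. Hence, for each step $\tau$ of the segment starting at $t_j$,

$$(g^j,H_\tau g^j)\le U_{t_j}\le4U_\tau .\tag{24}$$

In particular, $(g^j,H_\tau g_\tau)\le2U_\tau$. Applying (7) to the endpoints of this segment and using that $f$ decreases, we get

$$\|g^{j+1}-g^j\|^2\le2L\sum_\tau\gamma_\tau(g^j,H_\tau g_\tau)\le4L\sum_\tau\gamma_\tau U_\tau,$$

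where the sums run over the steps of the segment. Summing over $j$ gives the first inequality below. The second follows from (4), (20) and (24):

$$\sum_{j<m}\|g^{j+1}-g^j\|^2\le2E,\qquad(g_i^j)^2z_{\tau,i}\le\frac4\nu\,y_{\tau,i}^2 .\tag{25}$$

*Step 3: coordinates that change little.* Give coordinate $i$ the weight $(g_i^0)^2$. The total weight is at least $\Gamma$.

Discard each coordinate for which $|g_i^j|<|g_i^0|/2$ for some $j\le m$. Its weight is at most $4J\sum_j(g_i^{j+1}-g_i^j)^2$. By (25), these coordinates have total weight at most $8JE$.

Among the others, discard those with $\sum_{\tau=t_0}^{t-1}z_{\tau,i}>1/2$. By (25), each has weight at most $(32/\nu)\sum_\tau y_{\tau,i}^2$, so their total weight is at most $32E/\nu$.

By (22), a weight of at least $\Gamma/2$ remains. Each remaining coordinate satisfies

$$g_{t,i}^2\ge\frac{(g_i^0)^2}{4},\qquad H_{t,i}\ge H_{t_0,i}\Big(1-\sum_{\tau=t_0}^{t-1}z_{\tau,i}\Big)\ge\frac1{2S_{t_0}}.$$

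Thus $U_t\ge\Gamma/(16S_{t_0})$, which proves (23) for this $t$. If $t_J$ existed, we would have

$$U_{t_J}<4^{-J}\Gamma/S_k\le\Gamma/(16\alpha^2S_k),$$

a contradiction. So (23) holds on all of $[k,k']$, and (21) follows.

*Step 4: counting stages.* Divide the trajectory into stages. Each stage ends at the first index where the error falls below $1-\theta/\kappa$ times its value at the start of that stage. By (21) and $S_{t+1}\le\alpha^2S_t$, a complete stage multiplies the trace by at most $\alpha^6$.

If $M$ stages are complete at iteration $k$, then $S_k\le\alpha^{6M+4}S_0$. On the other hand, (5) and $S_k\ge n(\det A_k)^{1/n}$ give $\ln(S_k/S_0)\ge\beta(k-k_1)/n$. Since $\ln\alpha^2=\Lambda-1\le\beta\Lambda$, we obtain

$$M\ge\frac{k-k_1-2n\Lambda}{3n\Lambda}.$$

Finally, $J\le\Lambda+2$ gives $\theta\ge a\nu/(224\Lambda)$. The inequality $\Delta_k\le\Delta_0e^{-M\theta/\kappa}$ now proves (19). □

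On a quadratic function, the exact step satisfies (17) with $a=1/2$ and $b=0$. Estimate (19) therefore also applies to method (2)–(4) on quadratic functions.

## 5. Safeguarded and Conjugate Gradient Versions

Two further methods are given in [3] without convergence estimates. In the *safeguarded method* ([3], Algorithm 1), the matrix $H_k$ is modified between the descent step and transformation (4). It is divided by its largest entry, and entries below a threshold $\varepsilon_0\in(0,1)$ are raised to $\varepsilon_0$.

The *scaled Hestenes–Stiefel method* ([3], Section 5) uses (3) and (4) with the directions

$$s_0=H_0g_0,\qquad s_{k+1}=H_kg_{k+1}-\frac{(H_kg_{k+1},y_k)}{(s_k,y_k)}\,s_k .\tag{26}$$

We consider it without the threshold.

**Theorem 6.** *The estimate*

$$\Delta_k\le\Delta_0\exp\Big\{-\frac{4(1-\beta)^2}{n\kappa}(k-k_1)\Big\}$$

*holds in each of the following cases:*

*(a) for the safeguarded method, if Condition 1 holds with $D=I$ and $\min_iH_{0,i}\ge\varepsilon_0\max_iH_{0,i}$;*

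*(b) for the scaled Hestenes–Stiefel method, if $f$ is quadratic and satisfies Condition 1.*

**Proof of Theorem 6.** (a) Normalization changes neither $\Psi_1$ nor $r_1$. The threshold replaces the entries $A_i$ by $\tilde A_i=\min\{A_i,c\}$, where $c=1/\varepsilon_0$. On an interval of values of $c$ where $m$ entries are truncated,

$$\frac{d}{dc}\Psi_1(\tilde A)=\frac m{\operatorname{Sp}\tilde A}-\frac m{nc}\ge0 .$$

Truncation therefore does not increase $\Psi_1$. Hence (6) holds for the ratios $\tilde r_{1,j}$ computed from the truncated matrices.

The entries of the normalized matrix $H$ are at least $(1-\beta)\varepsilon_0$. Thus $H\le\tilde H\le H/(1-\beta)$, and $\tilde r_{1,j}\le r_{1,j}/(1-\beta)$. It remains to apply Theorem 2 and sum.

(b) By (3) and (26), we have $(g_k,s_{k-1})=0$ and $(s_k,y_{k-1})=0$. Also $(g_k,s_k)=(g_k,H_{k-1}g_k)>0$, so all steps are positive. For a quadratic function it follows that $(y_k,s_{k-1})=0$.

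Thus $g_{k+1}$ is orthogonal to $s_k$ and $s_{k-1}$, and hence to $H_{k-1}g_k$. This also holds for $k=0$ if we set $H_{-1}=H_0$. Apply Theorem 2 with $H=H_{k-1}$. Since $H_k\ge(1-\beta)H_{k-1}$ and $A_k\ge A_{k-1}$,

$$r_{1,k}\le\frac{\kappa}{4(1-\beta)}\ln\frac{\Delta_k}{\Delta_{k+1}} .$$

Inequality (6) completes the proof. □

## 6. Worst-Case Functions and Discussion

We test the estimates on three functions whose trajectories can be analyzed exactly. Throughout this section, the method is (2)–(4).

### 6.1. Quadratic Function

We construct a trajectory on which each iteration reproduces the point and the matrix, up to scalar factors and an exchange of two coordinates.

**Theorem 7.** *Let $n\ge3$, $\kappa\ge4$, $0<\beta<1$ and $K=\frac n2(\sqrt\kappa-1)^2$. There exist a function $f(x)=\frac12(x,Gx)$ with $I\le G\le\kappa I$, a point $x_0\ne0$ and a diagonal matrix $H_0>0$ such that*

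$$\Delta_k=q^{2k}\Delta_0\quad\text{for all }k\ge0,\qquad q\ge\frac{K-1}{K+1}.\tag{27}$$

**Proof of Theorem 7.** *Step 1: the weights.* Let $N=n-2$. For $t>1$, define

$$\sigma=\frac{n-\beta}{N+t+1/t},\qquad z_1=\frac{1-\sigma/t}\beta,\qquad z_2=\frac{1-\sigma t}\beta,\qquad z_3=\dots=z_n=\frac{1-\sigma}\beta .\tag{28}$$

These weights sum to one. As $t$ grows, $\sigma t$ increases from $1-\beta/n$ to $n-\beta$, so it equals one at a unique point $t_*>1$. We take $1<t\le t_*$, which makes all weights nonnegative. Since $\sigma\le1-\beta/n$, we have $z_3\ge1/n$. Moreover,

$$\beta(z_1-tz_2)=(t-1)\big[\sigma(t+1+1/t)-1\big]>0,$$

because $n-\beta>N+1$.

Put $\delta=(t-1)/(t+1)$, $b_1=\sqrt{2z_1/(1+\delta)}$ and $b_2=\sqrt{2z_2/(1-\delta)}$. Then $b_1>b_2\ge0$. Define

$$W=\Big(\frac{(b_1+b_2)^2}4+Nz_3\Big)^{-1},\qquad\psi=\frac{b_1+b_2}2\sqrt W,\qquad\tau=\frac{b_1-b_2}2\sqrt W .$$

We have $0<\tau\le\psi$ and

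$$Wz_1=\tfrac12(1+\delta)(\psi+\tau)^2,\qquad Wz_2=\tfrac12(1-\delta)(\psi-\tau)^2,\qquad WNz_3=1-\psi^2 .\tag{29}$$

Adding these equalities gives $W=1+\tau^2+2\delta\psi\tau\ge1$. The last equality in (29) then gives $\psi^2\le2/n$.

As $t\to1$, we have $\tau\to0$ and $\psi^2\to2/n$, so $\psi/\sqrt\tau\to\infty$. At $t=t_*$, we have $\tau=\psi$, so $\psi/\sqrt\tau<1$. By continuity, we can fix $t$ so that

$$\psi=(\sqrt\kappa-1)\sqrt\tau .\tag{30}$$

In particular, $\tau\le1/K$.

*Step 2: the function.* Introduce the orthonormal vectors

$$w_1=\frac{e_1-e_2}{\sqrt2},\qquad w_2=\frac{e_1+e_2}{\sqrt2},\qquad w_3=\frac{e_3+\dots+e_n}{\sqrt N}.$$

Put $h=\tau/(1+\delta\psi)$, $\eta=h(\delta+\psi)$ and $\omega=(\sqrt\kappa\,h(1-\psi^2))^{1/2}$. Let

$$u=\eta w_2+\kappa^{-1/2}\omega w_3,\qquad v=\psi w_2+\omega w_3 .$$

Then $(u,v)=h(1+\delta\psi)=\tau$. Since $0<\eta\le\tau$, equality (30) gives

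$$0<\sqrt\kappa\,\eta\le\sqrt\kappa\,\tau=\tau+\psi\sqrt\tau\le2\psi .$$

Hence

$$\|v-\sqrt\kappa\,u\|^2=(\psi-\sqrt\kappa\,\eta)^2\le\psi^2=(\sqrt\kappa-1)^2(u,v).$$

Expanding the squares shows that this is equivalent to $\|v-\frac{\kappa+1}2u\|\le\frac{\kappa-1}2\|u\|$. So there are a reflection $Q$ of the plane spanned by $w_2,w_3$ and a number $c\in[0,\frac{\kappa-1}2]$ with $v=\frac{\kappa+1}2u+cQu$.

Let $G$ equal $\frac{\kappa+1}2I+cQ$ on this plane and the identity on its orthogonal complement. Then $G$ is symmetric, $I\le G\le\kappa I$, $Gu=v$ and $Gw_1=w_1$. It commutes with $P=I-2w_1w_1^T$, which exchanges the first two coordinates.

*Step 3: the trajectory.* Take

$$x_0=w_1+u,\qquad H_0=\operatorname{diag}\big(h(1+\delta),\,h(1-\delta),\,\kappa^{-1/2},\dots,\kappa^{-1/2}\big).$$

Then $g_0=w_1+v$ and $s_0=\tau w_1+u$. At $x_0-\gamma s_0$, the gradient is $(1-\gamma\tau)w_1+(1-\gamma)v$. Since $(u,v)=\tau$, it is orthogonal to $s_0$ for $\gamma_0=2/(1+\tau)$. With $q=(1-\tau)/(1+\tau)$, we get

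$$x_1=q(w_1-u)=-qPx_0,\qquad y_0=\gamma_0(\tau w_1+v).$$

By (29), $H_{0,i}\,y_{0,i}^2=\gamma_0^2hWz_i$ for every $i$. The weights in (4) are therefore exactly those in (28). Since $H_{0,1}/H_{0,2}=t$, the new matrix is $H_1=\sigma PH_0P$.

The map $x\mapsto-qPx$ permutes the coordinates up to a common factor and multiplies $f$ by $q^2$. The same calculation thus repeats at every iteration:

$$x_k=(-qP)^kx_0,\qquad H_k=\sigma^kP^kH_0P^k .$$

Together with $\tau\le1/K$, this proves (27). □

A diagonal change of variables turns this example into one with $H_0=I$ and the same $\kappa$ in Condition 1. In those variables, a threshold $\varepsilon_0\le1-\beta$ never acts. The steps also satisfy (17) whenever $a\le1/2$.

**Corollary 1.** *Let $n\ge3$ and $\kappa\ge4$. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all initial data and all twice continuously differentiable functions satisfying Condition 1 with $L/\rho\le\kappa$. Then*

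$$\max\Big\{\frac{4(1-\beta)}{n\kappa},\ \frac{c_2}n\ln\Big(1+\frac8\kappa\Big)\Big\}\le\mathcal R^*\le4\operatorname{artanh}\frac2{n(\sqrt\kappa-1)^2}.$$

*In particular, with an absolute constant in the remainder,*

$$\mathcal R^*=\frac8{n\kappa}\big(1+O(\beta+\kappa^{-1/2})\big).$$

**Proof of Corollary 1.** Combine Theorems 3, 4 and 7, noting that $2\ln\frac{K+1}{K-1}=4\operatorname{artanh}(1/K)$. The expansion follows from $c_2\ge1-2\beta$, from $\ln(1+x)\ge x-x^2/2$, and from $\operatorname{artanh}x=x+O(x^3)$ on $[0,2/3]$. □

### 6.2. Non-Quadratic Function

The factor $n$ is also necessary when the condition number is Euclidean and $H_0=I$, so that the delay $k_1$ is zero.

**Theorem 8.** *Let $n\ge4$, $0<\beta<1$ and $\kappa'=(1-\beta)\kappa\ge4$. There exist an infinitely differentiable function satisfying Condition 1 with $D=I$ and $L/\rho\le\kappa$, and a point $x_0$, such that the trajectory with $H_0=I$ has*

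$$\mathcal R\le4\operatorname{artanh}\frac2{(n-1)(\sqrt{\kappa'}-1)^2}.$$

**Proof of Theorem 8.** Take the example of Theorem 7 in the first $n-1$ variables, with parameter $\kappa'$. Add half the square of the last variable, and let $G$ be the resulting Hessian. Denote the initial state by $(\bar x,\bar H)$, with $\bar x_n=0$. The last variable stays zero, so $\bar H_n$ can be chosen freely. We will add finitely many iterations before this state.

Let $\chi:R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For small $\xi>0$, start with the function

$$F(x)=\tfrac12\|x\|^2+\tfrac12\chi(\xi\ln\|x\|)\,(x,(G-I)x).$$

It equals $\frac12(x,Gx)$ on a ball containing the trajectory, and $\frac12\|x\|^2$ outside a larger ball. Its Hessian differs from $I+\chi\cdot(G-I)$ by $O(\xi)$, uniformly in $x$. Its eigenvalues therefore lie within $O(\xi)$ of $[1,\kappa']$.

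*Adding one iteration.* Suppose that the trajectory built so far starts at $(x^+,H^+)$, with a gradient $g^+$ such that $g^+_i=0$. Put $x^-=x^++\lambda e_i$, and add to the function the term

$$-\phi\big((x-x^-)/\lambda\big)\,(x^+,x-x^-).$$

Here $\phi$ is a fixed smooth function, equal to one near zero and supported in the ball of radius $1/2$. For large $\lambda$, the support of this term avoids the existing trajectory and lies where the function was $\frac12\|x\|^2$. The Hessian of the term is $O(1/\lambda)$, and the new gradient at $x^-$ is $\lambda e_i$.

For any diagonal metric, the search line from $x^-$ is parallel to $e_i$. Since $g_i^+=0$, its minimum point is $x^+$.

Let $y=\lambda e_i-g^+$. The continuous map with components $H^+_j/(1-\beta z_j(H,y))$ sends the box $H^+\le H\le\alpha^2H^+$ into itself. By Brouwer's theorem, it has a fixed point $H^-$. One iteration then takes $(x^-,H^-)$ exactly to $(x^+,H^+)$.

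As $\lambda\to\infty$, we have $z(H,y)\to e_i$ uniformly on the box. Thus $H^-$ tends to the matrix obtained from $H^+$ by multiplying its $i$-th entry by $\alpha^2$.

*Choice of coordinates.* Let $c=\max_{i<n}\bar H_i$. For $i<n$, choose integers $m_i\ge0$ with $c\le\alpha^{2m_i}\bar H_i<\alpha^2c$. Put $m=\sum_im_i$ and $\bar H_n=c\alpha^{-2m}$. Apply the construction successively with the indices

$$n,\ i_1,\ n,\ i_2,\ \dots,\ n,\ i_m,$$

where each $i<n$ occurs $m_i$ times. Consecutive indices differ, so the required gradient component is always zero.

Take $\xi$ small and each successive $\lambda$ large. The Hessian spectrum is then arbitrarily close to being contained in $[1,\kappa']$. The earliest matrix $\tilde H$ is arbitrarily close to a fixed matrix whose condition number is strictly below $\alpha^2$. The substitution $x=\tilde H^{1/2}\hat x$ therefore gives $H_0=I$ and $L/\rho\le\alpha^2\kappa'=\kappa$. Finitely many added iterations do not change $\mathcal R$. □

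On this class, steepest descent with exact line search satisfies $\Delta_{k+1}\le\big(\frac{\kappa-1}{\kappa+1}\big)^2\Delta_k$ [14]. For large $\kappa$, transformation (4) can thus slow the gradient method down by a factor of about $(1-\beta)(n-1)/2$.

### 6.3. Poorly Scaled Separable Function

The last example shows that the delay in (11) is necessary, with a nearly exact coefficient when $\beta/(n-1)$ is small. For $0<\mu\le1$, let

$$f(x)=\tfrac12(\mu x_1^2+x_2^2+\dots+x_n^2),\qquad H_0=I .$$

With $D=\nabla^2f$, we have $\kappa=1$ and $k_1\le\frac{n-1}\beta\ln\frac1\mu$. For $n\ge2$, the delay $k_1$ tends to infinity as $\mu\to0$.

**Theorem 9.** *Let $N=n-1\ge1$, and choose $x_0$ so that $g_0=(1,N^{-1/2},\dots,N^{-1/2})$. There is a constant $C$, depending only on $n$ and $\beta$, such that $\Delta_k\ge\Delta_0/2$ whenever $0\le k\le(1-\beta/N)k_1-C$.*

**Proof of Theorem 9.** The last $N$ coordinates remain equal, as do their metric entries. Put

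$$\sigma=1-\frac\beta N,\qquad\lambda_k=\frac{\mu H_{k,1}}{H_{k,2}},\qquad\omega_k=\frac{NH_{k,2}\,g_{k,2}^2}{H_{k,1}\,g_{k,1}^2}.$$

Then $\omega_0=1$, and (4) gives $\lambda_k\le\mu\sigma^{-k}$. Computing the exact step, we find

$$z_{k,1}=\frac{\lambda_k^2}{\lambda_k^2+\omega_k},\qquad1-\frac{\Delta_{k+1}}{\Delta_k}=\frac{(1+\omega_k)^2}{(\lambda_k+\omega_k)(\lambda_k^{-1}+\omega_k)}\le\lambda_k\frac{(1+\omega_k)^2}{\omega_k}.\tag{31}$$

As long as $\Delta_{k+1}>0$, the relation $(g_{k+1},H_kg_k)=0$ and (4) give

$$\omega_{k+1}=\frac1{\omega_k}\cdot\frac{\sigma+\beta z_{k,1}/N}{1-\beta z_{k,1}}.$$

Hence $\ln\omega_{k+1}=-\ln\omega_k+\ln\sigma+\eta_k$, where $0\le\eta_k\le2\alpha^2z_{k,1}$. The terms $\ln\sigma$ cancel in pairs, so

$$|\ln\omega_k|\le|\ln\sigma|+2\alpha^2\sum_{j<k}\frac{\lambda_j^2}{\omega_j}.\tag{32}$$

If $\mu\sigma^{-k}\le\zeta$, then $\sum_{j\le k}\lambda_j\le\zeta/(1-\sigma)$. Choose $\zeta=\zeta(n,\beta)>0$ small enough. Induction using (31) and (32) then shows that $|\ln\omega_j|\le1+|\ln\sigma|$ for $j\le k$, and that the relative decreases sum to at most $1/2$.

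Thus $\Delta_k\ge\Delta_0/2$ for $k\le\ln(\zeta/\mu)/|\ln\sigma|$. The claim follows from $|\ln\sigma|\le\beta/(N\sigma)$ and the bound on $k_1$. □

These examples lead to three conclusions.

1. For fixed $\beta$, neither $n$ nor $\kappa$ in (11) can be replaced by a quantity of smaller order.
2. A poor initial scaling costs an additive logarithmic delay, which cannot be removed.
3. The slow trajectories start from special points. They do not contradict the favorable experiments reported in [3].

## 7. Conclusions

We studied the gradient method with diagonal space dilation on strongly convex functions with a Lipschitz gradient. For exact line search, fixed $\beta$, $n\ge3$ and $\kappa\ge4$, its worst-case convergence exponent has order $1/(n\kappa)$, where $\kappa$ is the condition number after diagonal scaling. This replaces the order $1/(n\kappa^2)$, with Euclidean $\kappa$, obtained in [3]. On twice continuously differentiable functions, the sharp leading constant tends to $8$ as $\beta\to0$ and $\kappa\to\infty$. An estimate of the same order holds under the Wolfe line search.

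Three questions remain open. Without second derivatives, our limiting constants differ by a factor of two. The exact dependence on $\beta$ away from zero is not determined. For the conjugate gradient version, we have only an upper bound, and only on quadratic functions.

## References

1. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
2. Krutikov, V.; Tovbis, E.; Gutova, S.; Rozhnov, I.; Kazakovtsev, L. Properties and application of incomplete orthogonalization in the directions of gradient difference in optimization methods. *Mathematics* **2025**, *13*, 4036.
3. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Algorithm for scaling variables in minimization methods. MDPI, published 1 February 2026.
4. Kunstner, F.; Portella, V.S.; Schmidt, M.; Harvey, N. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *arXiv* **2023**, arXiv:2306.02527.
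5. Gao, W.; Chu, Y.-C.; Ye, Y.; Udell, M. Gradient methods with online scaling. *arXiv* **2024**, arXiv:2411.01803.
6. Li, X.; Yuan, Y. Error bounds for diagonal metric updates from secant information. *arXiv* **2026**, arXiv:2612.36227.
7. Powell, M.J.D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*; SIAM–AMS Proceedings, Volume 9; 1976; pp. 53–72.
8. Byrd, R.H.; Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **1989**, *26*, 727–739.
9. Jin, Q.; Jiang, R.; Mokhtari, A. Non-asymptotic global convergence rates of BFGS with exact line search. *arXiv* **2024**, arXiv:2404.01267.
10. Rodomanov, A. Global complexity analysis of BFGS. *arXiv* **2024**, arXiv:2404.15051.
11. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **1959**, *11*, 1–16.
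12. Nesterov, Y. *Lectures on Convex Optimization*, 2nd ed.; Springer: Cham, Switzerland, 2018.
13. Wolfe, P. Convergence conditions for ascent methods. *SIAM Rev.* **1969**, *11*, 226–235.
14. de Klerk, E.; Glineur, F.; Taylor, A.B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* **2017**, *11*, 1185–1199.
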